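# Robust Nash Region of the Two-User Gaussian Interference Channel with Noisy Output Feedback to Within a Channel-Independent Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the $\eta$-Nash equilibria ($\eta$-NE) of the two-user Gaussian interference channel with noisy channel-output feedback are studied when the power budgets and the feedback noise variances are specified only up to a factor $1+\kappa$. An equilibrium is called robust if it holds, with the same rates, throughout this range. Codewords are sent back to back, and both interference-to-noise ratios exceed one. For $\eta\geqslant1$ and $0<\kappa\leqslant1$, the robust $\eta$-NE region is shown to be within $O(\eta+\log(1/\kappa))$ bits of an explicit polygon, uniformly in the six channel parameters. The achievability part also holds for $\kappa=0$, where it exceeds the known achievable region by an amount that is unbounded over channels. The same polygon is the exact Nash region ($\eta\to0$) of the linear deterministic model, and it can be strictly larger than the region published for that model.

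## I. Introduction

The two-user Gaussian interference channel (GIC) can be operated by a central designer or by two selfish transmitter-receiver pairs. In the first case, the capacity region is known to within a constant without feedback [2], with perfect feedback [3], and with noisy feedback [4]. In the second case, the object of interest is the $\eta$-NE region, which is approximated without feedback in [5] and with perfect feedback in [6]. For noisy feedback, Quintero, Perlaza, Gorce and Poor [1] give an achievable region for $\eta\geqslant1$ and an impossibility region that does not match it. Their analysis is guided by the linear deterministic model, whose Nash region is reported in [7], [8].

In these works, feedback serves to relay information. A feedback link also lets a transmitter check whether the other pair keeps to its code. This paper asks how much can be enforced in this way when, as in any physical system, power budgets and feedback noise levels are known only up to a tolerance.

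The answer is a polygon $\Pi$ that depends on all six channel parameters. A pair can be made to leave signal levels unused if they arrive above the feedback noise of the other transmitter, but not if they arrive below it. The first effect gives equilibria far outside the achievable region of [1]. The second gives two new impossibility bounds, one of them on $2R_i+R_j$. In the deterministic model the characterization is exact, and it corrects [8, Theorem 1].

Several ideas are borrowed. Trigger strategies go back to [9]; they are applied to spectrum sharing in [10] and combined with statistical tests in [11]. The role of undetectable deviations is familiar from [12], and hiding a signal in noise uncertainty from [13], [14]. The layered code builds on [3], [4], [8], and the argument that a selfish pair fills its free levels is from [5]. Lemma 2 is a resolvability estimate of the kind in [15], and Lemma 3 is a dependence-balance argument [16].

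## II. Decentralized Gaussian Interference Channels with Noisy Feedback

Throughout, $\{i,j\}=\{1,2\}$ and logarithms are in base 2. At channel use $t$, receiver $i$ observes
$$Y_{i,t}=\sqrt{\mathrm{SNR}_i}\,X_{i,t}+\sqrt{\mathrm{INR}_{ij}}\,X_{j,t}+Z_{i,t},\tag{1}$$
with $\mathrm{INR}_{ij}>1$ as in [1]. After a fixed positive delay, transmitter $i$ obtains
$$\overleftarrow Y_{i,t}=Y_{i,t}/\sigma_i+\overleftarrow Z_{i,t},\tag{2}$$
where $1/\sigma_i\in(0,\infty)$ is the feedback gain. All noises are real, independent, centered and Gaussian. The variance of $Z_{i,t}$ is $1$ and that of $\overleftarrow Z_{i,t}$ is $\tau_i$.

A *configuration* of pair $i$ consists of a length $N_i$, a rate $R_i$, an encoder and a decoder. The encoder uses a uniform message with $\lceil2^{N_iR_i}\rceil$ values, the feedback from the current codeword, and a random variable $\Omega_i$ shared only with receiver $i$. The expected energy of a codeword must not exceed $N_iP_i$, whatever the causal behavior of the other transmitter. The nominal values are $P_i=\tau_i=1$.

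As in [5], each pair restarts its configuration every $N_i$ uses, with a fresh message and a fresh $\Omega_i$. Error probabilities are averaged over the codewords in one *period* $N=\operatorname{lcm}(N_1,N_2)$. In [1] and [8], a transmitter is instead set to zero after $N_i$ uses. Read literally, that would let either pair outlast the other and then use an interference-free channel, so the convention of [5] is adopted.

The channel is described by six levels:
$$n_i=\left(\tfrac12\log\mathrm{SNR}_i\right)^+,\qquad c_i=\tfrac12\log\mathrm{INR}_{ji},\qquad m_i=\left(c_i-(\log\sigma_j)^+\right)^+.\tag{3}$$
These count the levels of $X_i$ that are above the noise at receiver $i$, at receiver $j$, and at transmitter $j$, respectively.

## III. Game Formulation

Fix $\epsilon>0$. The players are the two pairs and their actions are configurations. The utility $\pi_i$ equals $R_i$ if the error probability of pair $i$ is below $\epsilon$, and $0$ otherwise. A profile is an $\eta$-NE if no unilateral change raises a utility by more than $\eta$. There is one such game for each value of $(P_1,P_2,\tau_1,\tau_2)$.

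**Definition 1 (Robust $\eta$-NE).** *Let $\kappa\geqslant0$. A profile that meets unit power budgets is a $\kappa$-robust $\eta$-NE if it is an $\eta$-NE, with the same utilities, in every game with $(P_1,P_2,\tau_1,\tau_2)\in[1,1+\kappa]^4$.*

**Definition 2 (Robust $\eta$-NE Region).** *The region $\mathcal N_{\eta,\kappa}$ is the closure of the set of pairs that, for all sufficiently small $\epsilon$, are the utilities of a $\kappa$-robust $\eta$-NE.*

The ordinary $\eta$-NE region is $\mathcal N_\eta=\mathcal N_{\eta,0}$, and it contains every $\mathcal N_{\eta,\kappa}$.

## IV. Main Results

Define
$$\begin{gathered}q_i=\max(n_i,c_j),\qquad p_i=(n_i-c_i)^+,\qquad L_i=(n_i-c_j)^+,\\ b_i=\max(p_i+m_j,\,c_j),\qquad V_i=(n_i-m_i-b_i)^+.\end{gathered}\tag{4}$$
Let $\Pi$ be the set of pairs $(R_1,R_2)$ that satisfy, for both choices of $(i,j)$,
$$L_i\leqslant R_i\leqslant\min\big(q_i,\max(n_i,m_i)\big),\tag{5a}$$
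$$R_1+R_2\leqslant q_j+p_i,\tag{5b}$$
$$2R_i+R_j\leqslant q_i+p_i+b_j,\tag{5c}$$
$$R_i\leqslant\max(n_i,m_i,c_j-m_j)-V_j,\tag{5d}$$
$$2R_i+R_j\leqslant q_i+b_1+b_2-m_j-V_j.\tag{5e}$$
The upper bounds in (5a)–(5c) are capacity constraints from [4, Theorem 1]. The bounds (5d) and (5e) are incentive constraints, in which $V_j$ measures the interference that pair $j$ cannot be deterred from causing. If $V_j=0$, they follow from (5a) and (5c). Distances below are in the maximum norm.

### A. Achievable $\eta$-Nash Equilibrium Region

**Theorem 1.** *There is an absolute constant $\Gamma$ such that, for every channel of Section II, every $\eta\geqslant1$ and every $\kappa\in[0,1]$, each point of $\Pi$ is within $\Gamma$ bits of $\mathcal N_{\eta,\kappa}$.*

### B. Impossibility Region

**Theorem 2.** *There is an absolute constant $\Gamma'$ such that, for every channel of Section II, every $\eta>0$ and every $\kappa\in(0,1]$, each point of $\mathcal N_{\eta,\kappa}$ is within $\Gamma'(1+\eta+\log(1/\kappa))$ bits of $\Pi$.*

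**Corollary 1.** *For $\eta\geqslant1$ and $\kappa\in(0,1]$, the Hausdorff distance between $\mathcal N_{\eta,\kappa}$ and $\Pi$ is $O(\eta+\log(1/\kappa))$, uniformly over the channels of Section II.*

The constants are not optimized. Theorem 2 makes no claim about $\kappa=0$.

### C. Linear Deterministic Channel

In the model of [8], the inputs are binary vectors. Receiver $i$ observes the modulo-2 sum of the top $n_i$ levels of $X_i$ and the top $c_j$ levels of $X_j$, aligned at their lowest levels. The top $\overleftarrow n_{ii}$ of these $q_i$ output levels are fed back. Transmitter $i$ therefore sees the top $m_j=(c_j-(q_i-\overleftarrow n_{ii})^+)^+$ levels of $X_j$. No tolerance is involved in this model.

**Theorem 3.** *For all nonnegative integer parameters of the linear deterministic channel, $\bigcap_{\eta>0}\mathcal N_\eta=\Pi$.*

### D. Examples

Let $n_i=12$, $c_i=6$ and $\overleftarrow n_{ii}=8$, so that $m_i=2$.

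| Region | Vertices |
|---|---|
| [8, Theorem 1], as $\eta\to0$ | $(6,6),(8,6),(8,8),(6,8)$ |
| $\Pi$ | $(6,6),(9,6),(8,8),(6,9)$ |
| Capacity region with $R_i\geqslant L_i$ | $(6,6),(10,6),(6,10)$ |

At $(9,6)$, pair 2 leaves one of its two visible levels unused, and transmitter 1 jams if it does otherwise. Hence the bound $R_i\leqslant8+\eta$ of [8, Lemma 2] fails for configurations that react to a deviation. Moreover, $\Pi$ is not the intersection of the capacity region with a box.

For the Gaussian channel, define the *excess*
$$\Delta_i=R_i-(q_i-q_j+b_j).\tag{6}$$
The first upper bound on $R_i$ in [1, Theorem 1] is monotone in the parameter $\mu_i$ used there. Evaluating it at $\mu_i=0$ and $\mu_i=1$ gives $\Delta_i\leqslant\eta+O(1)$. Take $\mathrm{SNR}_i=4^{12r}$, $\mathrm{INR}_{ij}=4^{6r}$, $\sigma_i=2^{4r}$ and $\eta=1$. The achievable region of [1] then has $R_1\leqslant8r+O(1)$. By Corollary 1, the largest robust equilibrium rate is $9r+O(1)$ for each fixed $\kappa\in(0,1]$.

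A pair can also profit from its own feedback link when that link leaves the capacity region unchanged. In the deterministic channel with $n_i=12$, $c_i=8$, $m_1=0$ and $m_2\leqslant4$, the capacity region does not depend on $m_2$. The largest equilibrium value of $R_1$ is nevertheless $\min(8+m_2,10)$.

## V. Proofs

### A. Preliminaries

Constants in $O(\cdot)$ are absolute. For a vector $Y$ of length $N$, write $\hat h(Y)=h(Y)/N-\frac12\log2\pi e$. A real or integer sequence with mean square $O(4^r)$, $r\geqslant0$, has entropy at most $r+O(1)$ per symbol.

Let $M_i$ collect the messages and the variables $\Omega_i$ of one period. Fano's inequality gives
$$(1-\epsilon)\pi_i-H_b(\epsilon)\leqslant I(M_i;Y_i)/N=\hat h(Y_i)-\hat h(Y_i|M_i),\tag{7}$$
where $H_b$ is the binary entropy. This also holds under the bit-error criterion of [5], [8].

Put $T_j=2^{c_j}X_j+Z_i$ and $A_j=T_j+\sigma_i\overleftarrow Z_i$. Since transmitter $i$ knows its own signal, $X_{i,t}$ is a function of $(M_i,A_j^{t-1})$. Given $(M_i,\overleftarrow Z_i)$, the map $T_j\mapsto Y_i$ adds to each coordinate a function of the earlier ones. It therefore *preserves differential entropy*.

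Hoffman's bound [17] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. The constant depends only on the coefficient matrix, so it is absolute here.

The polyhedra to which the bound is applied are nonempty. Indeed, (4) gives $L_i=q_i-c_j$, $L_i\leqslant n_i\leqslant p_i+c_i$, $q_j\leqslant c_j+b_j$, $V_j\leqslant c_j-m_j$ and
$$L_1+L_2\leqslant\max(p_1+p_2,n_1,n_2)\leqslant b_1+b_2.$$
These relations show that $(L_1,L_2)$ satisfies (5) and has $\Delta_1,\Delta_2\leqslant0$.

### B. Proof of Theorem 1

It suffices to take $\eta=\kappa=1$. Fix $R\in\Pi$.

#### 1) Rate allocation

Below, $y_i$ is the intended output entropy at receiver $i$ and $x_j$ is the intended entropy of the interference from transmitter $j$. The top $k_j$ levels of $X_j$ carry only $u_j$ bits.

*Case A: $\Delta_1,\Delta_2\leqslant0$.* Set $y_i=q_i$, $x_j=q_i-R_i$ and $u_j=k_j=\min(x_j,m_j)$.

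*Case B: $\Delta_1>0$, after relabeling.* Pair 2 is then called *policed*. Set $x_2=q_1-R_1$. Then $0\leqslant x_2<q_2-b_2$, and $b_2\geqslant c_1$ forces $q_2=n_2$. Set
$$\begin{gathered}k_2=\min(n_2-b_2,m_2),\qquad u_2=x_2-V_2,\qquad y_2=x_2+b_2,\\ y_1=q_1,\qquad x_1=y_2-R_2,\qquad u_1=k_1=m_1.\end{gathered}$$
Since $k_2+V_2=n_2-b_2$, it follows that $k_2-u_2=\Delta_1$ and $y_2=n_2-k_2+u_2$. By (5b), $x_1\geqslant b_2-p_2\geqslant m_1$. By (5a), $x_1\leqslant n_2-L_2=c_1$.

In addition, $u_2\geqslant q_1-n_1$, which is the inequality $R_1+V_2\leqslant n_1$. To see this, note that $n_2-b_2\leqslant c_2-m_1$, so $\Delta_1>0$ gives $R_1>m_1$. If $V_2=0$, the claim follows from (5a). If $V_2>0$, then also $R_1+V_2>q_1-m_2\geqslant c_2-m_2$, and the claim follows from (5d).

In both cases,
$$R_i=y_i-x_j,\quad y_i\leqslant q_i,\quad 0\leqslant u_j\leqslant k_j\leqslant m_j,\quad 0\leqslant x_j-u_j\leqslant c_j-k_j.\tag{8}$$

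#### 2) A counting lemma

A *frame* consists of $B$ blocks. In block $\beta$, transmitter $j$ superposes four codewords:

| Codeword | Index | Nominal rate | Depth below full power |
|---|---|---|---|
| fresh | $a_{j,\beta}$ | $u_j$ | $0$ |
| common | $v_{j,\beta}$ | $x_j-u_j$ | $k_j$ |
| relay (absent if $\beta=1$) | $a_{i,\beta-1}$ | $u_i$ | $k_j$ |
| private | $w_{j,\beta}$ | $q_j$ | $c_j$ |

Fix receiver $i$, and put $e_i=n_i$ and $e_j=c_j$. The *level* of a codeword of transmitter $g$ is $(e_g-\text{depth})^+$. The *cost* of a set $\mathcal T$ of indices is the sum of their rates plus, for each block, the highest level of a codeword whose index is outside $\mathcal T$. An empty maximum is zero.

**Lemma 1.** *The rates can be charged to blocks so that, for every $\mathcal T$, each block $\beta\geqslant2$ costs at least $y_i$.*

*Proof.* Choose a lead transmitter $g$ and a number $z$ from the table below, and let $o$ be the other transmitter. In each row, $0\leqslant z\leqslant u_o$ and $y_i=z+e_g-k_g+u_g$. Also, $z>0$ implies $e_o=y_i$. Two further inequalities hold:
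$$x_1+x_2+p_i\geqslant y_i,\qquad x_g+u_o+\max(p_i,e_o-k_o)\geqslant y_i.\tag{9}$$
The first reduces to the constraint listed. The second follows from the first if $u_o=x_o$. Otherwise $k_o=m_o$, and it follows from the last column.

| Case | $g$ | $z$ | First | Second |
|---|---|---|---|---|
| A, $n_i\geqslant c_j$ | $i$ | $0$ | (5b) | $\Delta_j\leqslant0$ |
| A, $n_i<c_j$ | $j$ | $0$ | (5b) | (5a) |
| B, $i=1$ | $1$ | $q_1-n_1$ | (5c) | (5e) |
| B, $i=2$ | $2$ | $0$ | (5b) | equality |

If $a_{o,\beta}\in\mathcal T$, charge $z$ to block $\beta$ and $u_o-z$ to block $\beta+1$. Charge every other index in $\mathcal T$ to its own block.

Block $\beta$ costs at least $y_i$ if $w_{i,\beta}\in\mathcal T$, or if $z>0$ and $a_{o,\beta}\notin\mathcal T$. Otherwise it is charged $z$, and three cases remain.

- If $a_{g,\beta}\notin\mathcal T$, it costs at least $z+e_g\geqslant y_i$.
- If $a_{g,\beta}\in\mathcal T$ but $v_{g,\beta}$ or $a_{o,\beta-1}$ is outside $\mathcal T$, it costs at least $z+u_g+e_g-k_g=y_i$.
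- If all three are in $\mathcal T$, the charges so far total $x_g+u_o$. The block costs a further $x_o-u_o+p_i$ at least if $v_{o,\beta}\in\mathcal T$, and $\max(p_i,e_o-k_o)$ at least if not. Now apply (9). ∎

#### 3) An entropy lemma

**Lemma 2.** *Consider finitely many independent uniform indices, where index $a$ takes $\lceil2^{\ell r_a}\rceil$ values. Each value has an independent random codeword made of $B$ independent blocks of length $\ell$. For a given $a$, these codewords have a common law. The law of block $\beta$ has a density with respect to $\mathcal N(0,P_{a,\beta}I_\ell)$ that is bounded uniformly in $\ell$. Let $Y$ be the sum of the selected codewords and unit Gaussian noise. As $\ell\to\infty$, with probability tending to one the codebooks satisfy*
$$B\,\hat h(Y)\geqslant\min_{\mathcal T}\Big\{\sum_{a\in\mathcal T}r_a+\sum_\beta\tfrac12\log\Big(1+\sum_{a\notin\mathcal T}P_{a,\beta}\Big)\Big\}-o(1).\tag{10}$$

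*Proof.* Given the codebooks, the density $f$ of $Y$ is an average over index tuples. Group the terms of $f(Y)$ by the set $\mathcal T$ on which the tuple agrees with the true one. Let $Y_{\mathcal T}$ be $Y$ minus the true codewords indexed in $\mathcal T$. Let $\varphi_{\mathcal T}$ be the centered Gaussian density with variance $1+\sum_{a\notin\mathcal T}P_{a,\beta}$ in block $\beta$.

Averaged over the unselected codewords, group $\mathcal T$ is at most a constant times $2^{-\ell\sum_{a\in\mathcal T}r_a}\varphi_{\mathcal T}(Y_{\mathcal T})$. The density of $Y_{\mathcal T}$ is at most a constant times $\varphi_{\mathcal T}$, so the Gaussian law of large numbers applies to $\log\varphi_{\mathcal T}(Y_{\mathcal T})$.

By Markov's inequality, $-\ell^{-1}\log f(Y)-\frac B2\log2\pi e$ is at least the right side of (10) with probability tending to one. Since $-\log f\geqslant0$, taking the expectation given the codebooks proves the lemma. ∎

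#### 4) The configurations

Fix a small absolute constant $\delta=2^{-\lambda}$, and let $K$ be a large absolute multiple of $\lambda$. Then $B$, and afterwards the block length $\ell$, are taken large depending on the channel.

If both excesses are below $3K$, Hoffman's bound moves $R$ by $O(K)$ to a point of $\Pi$ in Case A. In Case B it may therefore be assumed that $k_2-u_2\geqslant3K$.

Let $k_j^*=k_j-\lambda$ if $k_j\geqslant\lambda+1$, and $k_j^*=0$ otherwise. The fresh index has rate $u_j^*=(k_j^*-20\delta)^+$ for an unpoliced pair, and $u_2^*=u_2+2K$ for the policed pair. The common index has rate $x_j-u_j+K$, and the private index has rate $q_j$. All indices are uniform and independent.

Each transmitter and each block has its own codebooks $F,C,Q,D$. Their codewords are drawn from $\mathcal N(0,I_\ell)$ conditioned on having norm at most $\sqrt\ell$. Transmitter $j$ sends
$$\begin{aligned}X_{j,\beta}=(1-3\delta)\Big[&\sqrt{1-4^{-k_j^*}}\,F(a_{j,\beta})+2^{-k_j^*}C(v_{j,\beta})\\&+\delta2^{-k_j^*}Q(\hat a_{i,\beta-1})+\delta2^{-c_j}D(w_{j,\beta})\Big],\end{aligned}\tag{11}$$
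where $\hat a_{i,\beta-1}$ is its estimate of $a_{i,\beta-1}$. A fixed number of idle uses after each block covers the feedback delay.

With probability tending to one, the mean of each common codebook has norm $o(\sqrt\ell)$. The expected energy of (11) is then at most $(1-3\delta)^2(1+2\delta+o(1))^2\ell\leqslant\ell$, whatever the estimate.

Put $\rho_j=2^{-k_j^*}\sqrt\ell$. The signal (11) is within $(1+2\delta)\rho_j$ of its fresh term. If $k_j^*=0$, the fresh index has a single value and needs no decoding. Otherwise, transmitter $i$ forms $2^{-c_j}A_j=X_{j,\beta}+\nu$. The noise $\nu$ has variance at most $3\cdot4^{-m_j}\leqslant3\delta^24^{-k_j^*}$, so $\|\nu\|\leqslant2\delta\rho_j$ with probability $1-o(1)$.

Transmitter $i$ selects a fresh term within $(1+4\delta)\rho_j$ of this observation. If there is none, the block *fails* and a default index is used.

**Trigger.** In Case B, after a block of pair 2 fails, transmitter 1 jams until the end of the frame. It sends independent symbols that are uniform on the multiples of $2^{-c_1}$ in $[0,1]$. There is no other punishment.

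Call the system *ideal* if all estimates are replaced by the true indices and nobody jams. In it, $\|X_{j,\beta}\|\geqslant(1-4\delta)\sqrt\ell$ with probability $1-o(1)$. When $\|\nu\|\leqslant2\delta\rho_j$, the true fresh term qualifies, and every qualifying term lies within $(1+6\delta)\rho_j$ of $X_{j,\beta}$.

A wrong fresh term is rotation invariant and independent of $X_{j,\beta}$. By the spherical cap bound, it lies in that ball with probability at most
$$\left(\frac{1+6\delta}{1-4\delta}\,2^{-k_j^*}\right)^{\ell-1}.$$
Since $u_j^*\leqslant k_j^*-20\delta$, the union bound vanishes. The event just bounded does not involve $\nu$. Hence, for most codebooks, the actual and ideal frames coincide with probability $1-o(1)$, uniformly in $(\tau_1,\tau_2)$. Fix codebooks with these properties for which the applications of Lemma 2 below also hold.

#### 5) The rates

Define
$$y_i^*=\begin{cases}\frac12\log(1+\mathrm{SNR}_i+\mathrm{INR}_{ij}),&\text{pair $i$ unpoliced},\\ u_2^*+n_2-k_2^*=y_2+2K+\lambda,&\text{pair $i=2$ policed}.\end{cases}$$
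In the ideal frame,
$$\hat h(Y_i)\geqslant(1-1/B)\,y_i^*-O(\delta)-o(1).\tag{12}$$

To prove (12), apply Lemma 2. The minimizing $\mathcal T$ may be assumed to contain every index of rate zero. Charge the actual rates as in Lemma 1, with two changes. In Case A, the part of $a_{o,\beta}$ charged to block $\beta$ is $\min(u_o^*,1)$. At receiver 1 in Case B, that part is $z+2K$.

All relevant levels and charges are at least their nominal values minus $O(\lambda)$. So block $\beta\geqslant2$ costs at least $y_i-O(\lambda)$ plus a *bonus*. The bonus is $K$ for each of its common indices in $\mathcal T$, plus $2K$ in Case B if $a_{2,\beta}\in\mathcal T$.

For an unpoliced receiver, $y_i^*\leqslant y_i+1$, so any bonus suffices. In a block without a bonus, both common indices are outside $\mathcal T$. A transmitter whose fresh index is also outside $\mathcal T$ contributes its full received power, up to the factor $(1-3\delta)^2$. Putting that index in $\mathcal T$ multiplies this power by $4^{-k^*}$, which lowers the logarithmic term in (10) by at most $k^*$. For the weaker transmitter the loss is also at most $1$. The charges cover these losses up to $O(\delta)$, so the block costs at least $y_i^*-O(\delta)$.

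For the policed receiver there are three cases.

- If $a_{2,\beta}\notin\mathcal T$, the block costs at least $n_2-1\geqslant y_2^*$.
- If $a_{2,\beta}\in\mathcal T$ and $v_{2,\beta}\notin\mathcal T$, it costs at least $u_2^*+n_2-k_2^*-O(\delta)$.
- If both are in $\mathcal T$, the bonus is at least $3K$.

This proves (12).

Let $\xi_{j,\beta}$ be the value of $\hat h$ for block $\beta$ of $T_j$, with the relay term removed from (11). Let $\xi_j$ be its average over $\beta$. Then
$$x_j-O(\lambda)\leqslant\xi_{j,\beta}\leqslant x_j+(u_j^*-u_j)+K+1.\tag{13}$$
The upper bound counts the fresh and common indices, since the private term arrives below the noise. The lower bound is Lemma 2 with $B=1$, because (8) gives $\min(c_j,\,u_j+c_j-k_j,\,x_j)=x_j$.

Let $\Sigma_i$ be the tuple of indices drawn by transmitter $i$ in a frame. Given $\Sigma_i$, receiver $i$ can imitate the decoding of transmitter $i$ block by block. In the ideal frame, the conditional entropy of $a_{j,\beta-1}$ given $\Sigma_i$ and the outputs before block $\beta$ is thus $o(\ell)$. The chain rule gives $\hat h(Y_i|\Sigma_i)\leqslant\xi_j+o(1)$. With (12), $I(\Sigma_i;Y_i)$ exceeds $y_i^*-\xi_j-0.05$ per channel use.

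Quantize $Y_i$ finitely, losing at most one bit of this information. Passing to the actual frame loses a further $o(\ell)$, uniformly in $\tau$, because $\Sigma_i$ has a number of bits linear in $\ell$.

Each pair now uses an outer code whose symbols are values of $\Sigma_i$. Every symbol is masked by an independent uniform pad from $\Omega_i$. The indices are then independent and uniform, as assumed, and each pair sees a memoryless channel from frame to frame.

For any class of discrete memoryless channels with common finite alphabets, a single code achieves any rate below the infimum of the mutual informations under a fixed input law [18]. Hence
$$R_i^*=(y_i^*-\xi_j-0.1)^+$$
is achieved with arbitrarily small error for all $\tau\in[1,2]^2$. By (8) and (13), $|R_i^*-R_i|=O(K)$.

#### 6) Deviations

Let pair $i$ use any configuration with power at most 2. Its output has mean power at most
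$$1+\big(\sqrt{2\,\mathrm{SNR}_i}+\sqrt{\mathrm{INR}_{ij}}\big)^2\leqslant3(1+\mathrm{SNR}_i+\mathrm{INR}_{ij}).\tag{14}$$
To bound $\hat h(Y_i|M_i)$ from below, condition each block also on $\overleftarrow Z_i$ and on all earlier indices and noises. This fixes the relay term of transmitter $j$ and its decision to jam, while its new indices remain uniform. By entropy preservation, a block contributes at least $\xi_{j,\beta}$ if it is not jammed. A jammed block contributes at least $c_1-O(1)$, and idle uses contribute at least zero.

If pair $i$ is unpoliced, it is never jammed. Then
$$I(M_i;Y_i)/N\leqslant y_i^*+\tfrac12\log3-\xi_j+o(1)\leqslant R_i^*+0.9.$$

Now let pair 2 be policed. Call a block *regular* if it is not jammed, does not fail, and has $\|\nu\|\leqslant2\delta\rho_2$ and $\|Z_2\|\leqslant2\sqrt\ell$. The expected fraction of blocks that are neither regular nor jammed is at most $1/B+o(1)$. Revealing the class of a block costs at most $\log3$ bits.

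Note that $\|X_{1,\beta}\|\leqslant2\sqrt\ell$ and $n_2-k_2^*\geqslant c_1+\lambda$. The output of a regular block therefore lies in one of $\lceil2^{\ell u_2^*}\rceil$ fixed balls of radius $(1+10\delta)2^{n_2}\rho_2$. Its normalized entropy is at most $y_2^*+O(\delta)$.

By (14) and concavity, any other class that occupies an expected fraction $\theta$ of the time contributes at most $\theta(q_2+2)+\frac\theta2\log\frac1\theta$ to $\hat h(Y_2)$. The last term is at most $0.27$, and it vanishes with $\theta$.

Let $\theta_\beta$ be the probability that position $\beta$ is jammed, averaged over the frames. Since $q_2-c_1=L_2$, for small $\delta$ and large $B$ and $\ell$,
$$\frac{I(M_2;Y_2)}N\leqslant\frac1B\sum_\beta\Big[(1-\theta_\beta)(y_2^*-\xi_{1,\beta})+\theta_\beta\big(L_2+O(1)\big)\Big]+0.4.$$
The $O(1)$ term does not depend on $K$, while (13) gives $y_2^*-\xi_{1,\beta}\geqslant R_2+K-1\geqslant L_2+K-1$. For large $K$, the right side is thus at most $y_2^*-\xi_1+0.4\leqslant R_2^*+0.5$.

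By (7), no deviation gains more than one bit once $\epsilon$ is small. Hence $R^*\in\mathcal N_{1,1}$. ∎

### C. Proof of Theorem 2

Consider a robust equilibrium with utilities $R$. The terms of (7) that vanish with $\epsilon$ are omitted. Quantize the inputs as $S_j=\lfloor2^{c_j}X_j\rfloor$ and $U_j=\lfloor2^{m_j}X_j\rfloor$. In any one game of the family, the quantities of Section V-B now denote actual entropies:
$$y_i=\hat h(Y_i),\qquad x_j=\hat h(T_j|M_i,\overleftarrow Z_i)\geqslant0,\qquad u_j=H(U_j)/N.$$

**Lemma 3.** *$H(S_i|U_j)/N\leqslant x_i+O(1)$.*

*Proof.* Take $i=1$. Define
$$\mathsf E_t=(M_1,A_2^t),\qquad\mathsf F_t=(M_2,\overleftarrow Z_2,T_1^t),\qquad\mathsf D_t=(S_{1,t},U_{2,t}),$$
and $\Phi_t=I(\mathsf E_t;\mathsf F_t|\mathsf D^t)$, so that $\Phi_0=0$. The symbol $S_{1,t}$ is a function of $\mathsf E_{t-1}$, and $U_{2,t}$ is a function of $\mathsf F_{t-1}$. Therefore
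$$\Phi_{t-1}\geqslant I(S_{1,t};\mathsf F_{t-1}|\mathsf D^{t-1})+I(\mathsf E_{t-1};\mathsf F_{t-1}|\mathsf D^t).$$
By the chain rule,
$$\Phi_t=I(\mathsf E_{t-1};\mathsf F_{t-1}|\mathsf D^t)+I(A_{2,t};\mathsf F_{t-1}|\mathsf E_{t-1},\mathsf D^t)+I(\mathsf E_t;T_{1,t}|\mathsf F_{t-1},\mathsf D^t).$$
Given $\mathsf D_t$, the signals in $A_{2,t}$ and $T_{1,t}$ are known to within one standard deviation of their noises. Each of the last two terms is thus at most $\frac12$. Summing over $t$ gives $\sum_tI(S_{1,t};\mathsf F_{t-1}|\mathsf D^{t-1})\leqslant N$.

Since $H(S_{1,t}|T_{1,t})=O(1)$,
$$\begin{aligned}Nx_1&=\sum_t\big[h(T_{1,t}|\mathsf F_{t-1})-h(Z_{2,t})\big]\geqslant\sum_tI(S_{1,t};T_{1,t}|\mathsf F_{t-1},\mathsf D^{t-1})\\&\geqslant\sum_tH(S_{1,t}|\mathsf D^{t-1})-O(N)\geqslant H(S_1|U_2)-O(N).\qquad∎\end{aligned}$$

**Lemma 4.** *Up to additive $O(1)$ terms,*
$$R_i\leqslant y_i-x_j,\qquad y_i\leqslant q_i,\qquad u_j\leqslant m_j,\tag{15}$$
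$$y_i\leqslant u_j+\max(n_i,c_j-m_j),\tag{16}$$
$$y_i\leqslant u_j+x_i+b_i-m_j\leqslant x_i+b_i,\tag{17}$$
$$R_i\leqslant x_i+p_i,\qquad R_i\leqslant\max(n_i,m_i).\tag{18}$$

*Proof.* Entropy preservation gives $\hat h(Y_i|M_i)\geqslant x_j$. With (7) and the power constraint, this proves (15).

Given $U_j$, the output $Y_i$ is known up to an error of mean square $O(4^{\max(n_i,c_j-m_j)})$, which proves (16). Given $(U_j,S_i)$, the exponent drops to $\max(p_i,c_j-m_j)=b_i-m_j$. Lemma 3 then gives (17).

For the first bound in (18), expand $NR_i\leqslant I(M_i;Y_i,T_i|M_j,\overleftarrow Z_j)$ over time. The conditioning and the past determine $X_{j,t}$, so
$$NR_i\leqslant Nx_i+\sum_t\big[h(Y_{i,t}|T_{i,t},X_{j,t})-h(Z_{i,t})\big]\leqslant N\big(x_i+p_i+\tfrac12\big).$$
For the second, the same expansion gives
$$NR_i\leqslant I(M_i;Y_i,A_i|M_j)\leqslant\sum_tI(X_{i,t};Y_{i,t},A_{i,t}|X_{j,t})\leqslant\tfrac N2\log(1+4^{n_i}+4^{m_i}).\qquad∎$$

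The next lemma is the only step that uses robustness. Pair $j$ spends its spare power on a signal that transmitter $i$ cannot tell from a noisier feedback link.

**Lemma 5.** *If $V_j>0$, there is a game in the family in which*
$$x_j\geqslant u_j+V_j-\eta-\tfrac12\log(1/\kappa)-O(1).\tag{19}$$

*Proof.* Since $c_j-m_j\geqslant V_j>0$, (3) gives $4^{c_j-m_j}\leqslant\sigma_i^2$. Evaluate $x,y,u$ in the *reference game*, which has unit budgets, $\tau_j=1$ and $\tau_i=1+\kappa4^{c_j-m_j}/\sigma_i^2\leqslant1+\kappa$.

Now consider the game with $\tau_1=\tau_2=1$ and $P_j=1+\kappa$. Let transmitter $j$ send $X_j+\sqrt\kappa\,2^{-m_j}G$, where $G$ is an independent standard Gaussian sequence. It removes the direct contribution of $G$ from its feedback before running its original encoder. This meets the budget.

The total noise that transmitter $i$ sees on $2^{c_j}X_j$ is
$$\widetilde Z=Z_i+\sigma_i\overleftarrow Z_i+\sqrt\kappa\,2^{c_j-m_j}G,$$
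which has the same law as in the reference game. Receiver $j$ thus observes $Y'=Y_j+\sqrt\kappa\,2^{n_j-m_j}G$, where $(M_j,X_1,X_2,Y_j)$ has its reference law.

The channel $(M_j,G)\mapsto Y'$ is memoryless from period to period. A random code stored in $\Omega_j$ achieves any rate below $I(M_j,G;Y')/N$, which is at least $\hat h(Y')-\hat h(Y_j|M_j)$. The equilibrium condition in this game, and (7) in the reference game, give
$$\hat h(Y')-\hat h(Y_j|M_j)\leqslant R_j+\eta\leqslant y_j-\hat h(Y_j|M_j)+\eta.$$
Hence $y_j\geqslant\hat h(Y')-\eta$.

Because $n_j-m_j>b_j\geqslant c_i$, the sequence $2^{m_j-n_j}Y'-U_j$ has mean square $O(1)$. So $I(U_j;Y')/N\geqslant u_j-O(1)$.

Moreover, $U_j$ and $Y_j$ are functions of $(M_1,M_2,Z_j,\overleftarrow Z_j,\widetilde Z)$. Given this tuple, $G$ is Gaussian with independent coordinates of variance at least $\frac12$. So $\hat h(Y'|U_j)\geqslant n_j-m_j+\frac12\log(\kappa/2)$. Altogether,
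$$y_j\geqslant u_j+n_j-m_j-\eta-\tfrac12\log(1/\kappa)-O(1).$$
Combining this with $y_j\leqslant x_j+b_j+O(1)$ from (17) proves (19). ∎

It remains to assemble the bounds. Up to $O(1)$, Lemma 4 yields
$$\begin{gathered}R_i\leqslant q_i-x_j,\qquad R_i\leqslant x_i+p_i,\qquad R_j\leqslant b_j+x_j-x_i,\\R_i\leqslant x_i+b_i-m_j-(x_j-u_j).\end{gathered}$$
The upper bound in (5a) follows from (15) and (18). The second inequality, added to the first with $i$ and $j$ exchanged, gives (5b). The sum of the first three gives (5c).

If $V_j>0$, work in the game of Lemma 5. Then (15), (16) and (19) give (5d). The first, third and fourth inequalities, with (19), give (5e). Both hold up to $\eta+\frac12\log(1/\kappa)+O(1)$. If $V_j=0$, they follow from (5a) and (5c).

Finally, let pair $i$ deviate to independent standard Gaussian inputs. Each is independent of the simultaneous interference, whose mean power is at most $\mathrm{INR}_{ij}$. Since Gaussian noise is the worst case, convexity gives
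$$I(X_i;Y_i)\geqslant\sum_tI(X_{i,t};Y_{i,t})\geqslant\tfrac N2\log\Big(1+\frac{\mathrm{SNR}_i}{1+\mathrm{INR}_{ij}}\Big).$$
Random coding over periods shows that $R_i\geqslant L_i-\frac12-\eta$. Hoffman's bound completes the proof. ∎

### D. Proof of Theorem 3

*Impossibility.* Let $T_j=S_j$ be the top $c_j$ levels of $X_j$, let $A_j=U_j$ be its top $m_j$ levels, and replace $\hat h$ by $H/N$. In Lemma 3, $\mathsf D_t$ determines $A_{2,t}$ and $T_{1,t}$, so no constant is lost. In Lemma 4, each mean-square bound becomes a count of undetermined levels. Thus (15)–(18) hold without $O(1)$ terms.

In Lemma 5, let transmitter $j$ add independent uniform bits $G$ to all levels below its top $m_j$. The observations of transmitter $i$ do not change. Since $c_i<n_j-m_j$, the top $m_j$ levels of $Y'$ equal $U_j$, and the others are uniform and independent of them. So $H(Y')/N=u_j+n_j-m_j$, and the same argument gives $x_j\geqslant u_j+V_j-\eta$.

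Uncoded transmission on the top $L_i$ levels gives $R_i\geqslant L_i-\eta$. Every point of $\mathcal N_\eta$ therefore satisfies (5) to within $\eta$.

*Achievability.* Fix $R\in\Pi$ and $\gamma>0$. Use the nominal rates and depths of Section V-B, with $u_j$ lowered to $(u_j-\gamma)^+$ for the fresh index. List the bits of a block level by level. A codeword of depth $k$ has its first $\lfloor\ell k\rfloor$ bits zero and the rest uniform. The four codewords are added modulo 2.

Since $k_j\leqslant m_j$, transmitter $i$ sees the first $\lfloor\ell k_j\rfloor$ bits of the fresh codeword. They identify $a_{j,\beta}$ with probability $1-o(1)$. A block fails if they match no fresh codeword. In Case B, a failure of pair 2 makes transmitter 1 send uniform bits for the rest of the frame.

The received codewords are uniform on nested subspaces. Lemma 2 therefore holds with $\varphi_{\mathcal T}$ uniform on the largest such subspace in each block, and its minimand becomes the cost of Lemma 1 with the lowered fresh rates. The output entropy per use is thus at least $(1-1/B)y_i-2\gamma-o(1)$. As in (13), $\xi_{j,\beta}=x_j+O(\gamma)$. For large $B$ and $\ell$, the outer code achieves rates within $O(\gamma)$ of $R$.

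An unpoliced deviator obtains at most $q_i-\xi_j+o(1)=R_i+O(\gamma)$. For the policed pair, $c_1\leqslant n_2-k_2$. In a block that is neither jammed nor failed, its output therefore lies in at most $\lceil2^{\ell u_2}\rceil$ cosets of a subspace of dimension $\ell(n_2-k_2)+O(1)$. Such a block yields at most $y_2-\xi_{1,\beta}+o(1)=R_2+O(\gamma)$ per use. A jammed block yields at most $q_2-c_1=L_2\leqslant R_2$. The first failed block of a frame adds at most $q_2/B$.

All deviation gains are thus $O(\gamma)$. Letting $\gamma\to0$ shows that $R\in\mathcal N_\eta$ for every $\eta>0$. ∎

## VI. Conclusions

For $\eta\geqslant1$, tolerance $\kappa\in(0,1]$ and interference-to-noise ratios above one, the robust $\eta$-NE region of the two-user GIC with noisy feedback has been determined to within a gap that does not depend on the channel. The same polygon has been shown to be the exact Nash region of the linear deterministic model. In both settings, feedback enlarges the region by relaying and by policing, and the feedback noise limits both. For the Gaussian channel with $\kappa=0$, only the achievability part is established here.
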